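# Heterogeneous Coded Distributed Computing: Which Nodes Should Be Assigned No Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum communication load $L^*(\mathbf m)$ of a MapReduce system in which node $k$ maps a fraction $m_k$ of the files, while the file allocation, the function assignment and the shuffle code are all free. Let $r=\sum_k m_k>1$. We give a water-filling assignment that can leave the weakest nodes without any function, together with an explicit load $\Lambda(\mathbf m)$. We prove that $L^*(\mathbf m)=\Lambda(\mathbf m)+O(\max_k m_k^2)$, with a constant depending only on $\lceil r\rceil$. For $r\le2$ the error is zero, for any number of nodes, in two cases: when the low-computation-load nodes of Xu and Tao have total load at least $r-1$, and when the loads of the $j$ weakest nodes add up to $r-1$ for some $j$. Leaving nodes without functions helps even when all $K$ nodes are identical. It beats the optimal tradeoff for the even assignment at every non-integer $r$ between $1$ and $K-1$.

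## I. Introduction

In MapReduce [1], nodes turn input files into intermediate values (IVs), exchange them, and reduce them to the outputs. Coded distributed computing [2] shortens the exchange by mapping each file at several nodes. If the output functions are split evenly among $K$ nodes and each file is mapped $r$ times on average, the optimal load $L^*_{\rm Hom}$ is the linear interpolation of $\frac1r(1-\frac rK)$ between integers.

For unequal nodes, most optimality results fix the function assignment. The even assignment is solved for three nodes in [3]. The corresponding device-to-device caching problem is treated in [4], including the range $r\le2$. Linear programming bounds are given in [5], and pre-set allocations are studied in [6]. The schemes in [7]–[9] show that an uneven division of the Reduce work can lower the load when storage is uneven. Nodes that map but do not reduce appear in [10], [11], where the amount mapped by each node is a design variable.

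Xu and Tao [12] pose the joint problem: given each node's computation load, choose both the file allocation and the function assignment. They first spread one copy of the files as evenly as possible. Their *shuffle-aware* assignment then gives no function to the nodes filled by this step, called low-computation-load (LowCL) nodes. Their reason is that their own scheme reaches these nodes only by unicast. With a suitable assignment, their load is at most $115L^*_{\rm Hom}$.

In this paper, we ask whether leaving nodes without functions is a property of *optimal* systems, and which nodes should be left out. For $r\le2$, if the LowCL nodes have total load at least $r-1$, we find the optimum exactly and show that precisely these nodes must be left out. For every $r>1$, we determine the optimum up to $O(\max_k m_k^2)$. When $r$ is fixed and all loads are $O(1/K)$, this gives the whole $1/K$ term, which is the first term that depends on the individual nodes. For identical nodes and fixed non-integer $r$, every nearly optimal assignment leaves a constant fraction of the nodes almost without functions as $K\to\infty$. To our knowledge, earlier work does not determine the minimum over function assignments in these regimes. All lower bounds hold for arbitrary file allocations and arbitrary, possibly nonlinear, shuffle codes.

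**Notations:** $[K]=\{1,\dots,K\}$ and $(x)^+=\max\{x,0\}$. For a vector $\mathbf a$ and $\mathcal S\subseteq[K]$, we write $a(\mathcal S)=\sum_{k\in\mathcal S}a_k$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## II. System Model

We use the model of [12]. There are $K$ nodes, $N$ files and $Q$ output functions. Function $q$ needs one IV $v_{q,n}$ from each file $n$. As in the converses of [2], [12], the IVs are independent and uniform on $T$ bits.

**Map phase:** Node $k$ stores $m_kN$ files and computes all their IVs. Every file is stored somewhere. The loads are rational, with $0<m_1\le\dots\le m_K<1$. Node $k$ is assigned $w_kQ$ functions, and each function goes to exactly one node.

**Shuffle phase:** Node $k$ broadcasts a function $X_k$ of its IVs. The communication load $L$ is the total number of broadcast bits divided by $QNT$.

**Reduce phase:** Each node recovers all IVs of its functions from the broadcasts and its own IVs.

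Let $L^*(\mathbf m,\mathbf w)$ be the infimum of $L$ over file allocations and codes, with $N$ and $Q$ as large as needed. Our object is
$$L^*(\mathbf m)=\inf_{\mathbf w}L^*(\mathbf m,\mathbf w).$$
We assume $r=\sum_km_k>1$. (In [12], the letter $r$ denotes the number of LowCL nodes instead.) Put
$$t=\lceil r\rceil-1,\qquad \beta=r-t\in(0,1],\qquad \gamma=\frac{1-\beta}{t}+\frac{\beta}{t+1},\qquad c=\frac{\beta t}{t+1}.$$
Then $L^*_{\rm Hom}=\gamma-1/K$. Constants in $O(\cdot)$ depend only on $t$.

## III. Achievable Communication Load with Water-Filling Function Assignment

We begin with a 3-node example and then give the general scheme.

### A. An Example

Let $\mathbf m=[\frac3{10},\frac9{20},\frac{11}{20}]$, $N=20$ and $Q=3$. Nodes 1, 2 and 3 are assigned zero, one and two functions.

*1) Map phase design:* Node 1 maps files 1–6. Node 2 maps files 1, 2 and 7–13. Node 3 maps files 3–6 and 14–20.

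*2) Shuffle phase design:* Node 2 needs four IVs from files 3–6, and node 3 needs four IVs from files 1 and 2. Node 1 delivers all eight with four XORs. The remaining $7+14$ IVs are unicast.

The load is $25/60=5/12$, which is optimal by Theorem 2. Node 1 spends all its storage on acting as a sender of coded messages.

### B. General Scheme

*1) Function assignment:* We reserve a total load $\beta$ for such senders, starting from the weakest node. Define
$$z_k=\min\Big\{m_k,\Big(\beta-\sum_{i<k}m_i\Big)^+\Big\},\qquad \theta_k=1-\frac{z_k}{m_k}.$$
Let $o$ be the largest index with $z_o>0$. Then $\theta_k=0$ for $k<o$, $\theta_k=1$ for $k>o$, and $\sum_k\theta_km_k=t$. The water-filling assignment is
$$w_k^*=\theta_kx_k,\qquad x_k=\min\Big\{\frac{(m_k-\tau)^+}{2c},\ \frac{m_k}{r-1}\Big\},\tag{1}$$
where $\tau\in[0,m_K]$ is chosen so that $\sum_kw_k^*=1$. Such a $\tau$ exists: since $2c\le r-1$, the sum is $t/(r-1)\ge1$ at $\tau=0$, and it is zero at $\tau=m_K$. Define
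$$\Lambda(\mathbf m)=\gamma-\frac1t\sum_k\theta_k\big(m_kx_k-cx_k^2\big).\tag{2}$$

We will use three properties:
$$z_k+(r-1)w^*_k\le m_k,\qquad \langle\mathbf w^*,\mathbf m\rangle-c\|\mathbf w^*\|^2\ge t(\gamma-\Lambda),\qquad \langle\mathbf w^*,\mathbf z\rangle\le \frac{m_K^2}4.\tag{3}$$
The first follows from (1), and the second from $\theta_k^2\le\theta_k$. For the third, $\langle\mathbf w^*,\mathbf z\rangle=\theta_o(1-\theta_o)x_om_o$. Since $x_k$ is nondecreasing in $k$, we have $x_o\le1/\sum_k\theta_k\le m_K$.

*2) Map and Shuffle phase design for $t=1$:* As in [12], each file is *compulsory* for one node, which sends all its needed IVs. Node $j$ gets two compulsory batches, of normalized sizes $z_j$ and $m_j-z_j-\beta w_j^*$. These sizes are nonnegative by (3), and their total over all nodes is one.

The first batch is split into sub-batches of sizes $z_jw_k^*$, $k\in[K]$, and sub-batch $k$ is also mapped by node $k$. Thus node $k$ maps at most $m_kN$ files. Any spare storage is filled arbitrarily and ignored.

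For each pair $\{k,k'\}$, node $j$ XORs the IVs of node $k$'s functions in sub-batch $k'$ with those of node $k'$'s functions in sub-batch $k$. Both parts have size $z_jw_k^*w_{k'}^*$, and each receiver knows the part meant for the other. The needed IVs of the second batch are unicast. The load is
$$\frac\beta2\big(1-\|\mathbf w^*\|^2\big)+\sum_j(m_j-z_j-\beta w_j^*)(1-w_j^*)=\gamma-\langle\mathbf w^*,\mathbf m\rangle+c\|\mathbf w^*\|^2+\langle\mathbf w^*,\mathbf z\rangle.\tag{4}$$

*3) Map and Shuffle phase design for $t\ge2$:* We first describe a *layer* of files, each mapped by $s$ nodes, for an assignment $\mathbf w$ with $(s-1)w_{\max}<1$. Its sub-batch sizes have the product form used in coded caching in [13], [14].

A fraction $a_j$ of the layer is compulsory for node $j$. This batch is split into sub-batches indexed by the sets $\Psi\subseteq[K]\setminus\{j\}$ of size $s-1$. Sub-batch $\Psi$ has size proportional to $\prod_{i\in\Psi}w_i$ and is also mapped by the nodes in $\Psi$.

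For each $\mathcal A\subseteq[K]\setminus\{j\}$ of size $s$, node $j$ sends the XOR, over $k\in\mathcal A$, of the IVs that node $k$ needs from sub-batch $\mathcal A\setminus\{k\}$. All $s$ parts have the same length. Hence, if node $k$ maps a fraction $y_k$ of the layer, the load per unit of layer size is
$$\big(1-\langle\mathbf w,\mathbf y\rangle\big)/s.\tag{5}$$

**Lemma 1.** *Let $s\ge2$. Every $\mathbf y$ with $\sum_ky_k=s$ and $y_k\ge\frac{(s-1)w_k}{1-(s-1)w_{\max}}$ for all $k$ is obtained for some choice of $\mathbf a$.*

*Proof.* Let $\pi_{jk}$ be the fraction of batch $j$ mapped by node $k\ne j$, and put $\pi_{jj}=0$. Let $e_d$ be the elementary symmetric polynomial of degree $d$ in $(w_i)_{i\ne j}$. Then
$$\pi_{jk}\le w_k\frac{e_{s-2}}{e_{s-1}},\qquad (s-1)e_{s-1}\ge\big(1-(s-1)w_{\max}\big)e_{s-2}.$$
So $\pi_{jk}\le y_k$. Since $\sum_k\pi_{jk}=s-1$, the matrix $(y_k-\pi_{jk})_{j,k}$ is stochastic. A stationary distribution $\mathbf a$ satisfies $a_k+\sum_ja_j\pi_{jk}=y_k$. ∎

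We use a layer of size $\beta$ with $s=t+1$ and a layer of size $1-\beta$ with $s=t$. Put
$$\mathbf y^{t+1}=t\mathbf w^*+\mathbf z/\beta,\qquad \mathbf y^t=(\mathbf m-\beta\mathbf y^{t+1})/(1-\beta).$$
If $\beta=1$, then $\mathbf y^{t+1}=\mathbf m$ and the other layer is absent. The entries of $\mathbf y^s$ add up to $s$, and $y_k^s\ge(s-1)w_k^*$ by (3).

To gain the margin required by Lemma 1, suppose $\eta=2rt^2m_K\le1$ and use
$$\tilde{\mathbf w}=(1-\eta)\mathbf w^*+\eta\,\mathbf m/r,\qquad \tilde{\mathbf y}^s=(1-\eta)\mathbf y^s+\eta s\,\mathbf m/r.$$
Node $k$ still maps $m_kN$ files in total. We have $\tilde w_k\le m_k$, $tm_K\le\frac12$ and $\tilde y^s_k\ge(s-1)\tilde w_k+2t^2m_Km_k$, so Lemma 1 applies. By (5), the load is at most $\gamma-(1-\eta)^2G$, where
$$G=\frac{1-\beta}t\langle\mathbf w^*,\mathbf y^t\rangle+\frac\beta{t+1}\langle\mathbf w^*,\mathbf y^{t+1}\rangle=\frac1t\Big[\langle\mathbf w^*,\mathbf m\rangle-c\|\mathbf w^*\|^2-\frac{\langle\mathbf w^*,\mathbf z\rangle}{t+1}\Big]\le\frac{m_K}t.\tag{6}$$

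### C. Achievable Communication Load

Combining (3) with (4) and (6) gives the following theorem.

**Theorem 1.** *If $1<r\le2$, then*
$$L^*(\mathbf m,\mathbf w^*)\le\Lambda(\mathbf m)+\langle\mathbf w^*,\mathbf z\rangle\le\Lambda(\mathbf m)+m_K^2/4.$$
*If $r>2$ and $2rt^2m_K\le1$, then $L^*(\mathbf m)\le\Lambda(\mathbf m)+5rt\,m_K^2$.*

## IV. Optimal Function Assignments

In this section, we state the matching lower bounds and compare the results with earlier work.

### A. Total computation load at most two

The compulsory batch sizes of [12] are $l_k=\min\{m_k,\tau_0\}$, where $\tau_0$ is fixed by $\sum_kl_k=1$. The LowCL nodes are those with $m_k\le\tau_0$. Let $\xi$ be their total load.

**Theorem 2.** *Let $1<r\le2$, with any number of nodes.*

1. *If $\xi\ge r-1$, then*
$$L^*(\mathbf m)=\Lambda(\mathbf m)=\frac{3-r}2-\tau_0-\frac{1}{2(r-1)}\sum_k(m_k-l_k)^2,$$
*and the unique optimal assignment is $w_k=(m_k-l_k)/(r-1)$.*
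2. *If $m_1+\dots+m_j=r-1$ for some $j$, then $L^*(\mathbf m)=\Lambda(\mathbf m)$, attained by $\mathbf w^*$.*
3. *If $m_{K-1}+m_K\le1$, then $\Lambda(\mathbf m)\le L^*(\mathbf m)\le\Lambda(\mathbf m)+m_K^2/4$.*

The proof is in Appendix B. In the first case, the shuffle-aware assignment leaves out exactly the right nodes. Its remaining shares are proportional to $(m_k-l_k)/(1-m_k)$, whereas the optimal shares are proportional to $m_k-l_k$.

### B. Arbitrary total computation load

**Theorem 3.** *For every $t\ge1$ there is a constant $C_t$ such that, for every $K$ and every $\mathbf m$ with $t<r\le t+1$,*
$$|L^*(\mathbf m)-\Lambda(\mathbf m)|\le C_t\,m_K^2.$$

The proof is in Appendix C. Apart from the boundary node $o$, rule (1) has up to three ranges. The weakest nodes get nothing, intermediate nodes get a share proportional to $m_k-\tau$, and the strongest get a share proportional to $m_k$. The last range resembles the computation-aware assignment of [12].

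### C. Comparison with other works

A system of identical nodes with $r>1$ has no LowCL node, so both assignments of [12] are even. The optimal assignment can be different.

**Corollary 1 (Homogeneous system).** *Let $m_k=m=r/K$ for all $k$.*

1. *We have*
$$L^*(\mathbf m)=(1-m)\gamma+O(K^{-2})=L^*_{\rm Hom}-\frac{\beta(1-\beta)}{Kt(t+1)}+O(K^{-2}).$$
*The error is zero if $m=1/n$ for an integer $n$ with $n<K\le2n$.*
2. *If $r$ is not an integer and $1<r<K-1$, then $L^*(\mathbf m)<L^*_{\rm Hom}$.*
3. *Fix a non-integer $r$ and let $K\to\infty$. If $L^*(\mathbf m,\mathbf w)\le L^*(\mathbf m)+o(1/K)$, then some $(\beta/r+o(1))K$ nodes together receive only a fraction $o(1)$ of the functions.*

For example, three nodes that each map half of the files have optimal load $3/8$, while $L^*_{\rm Hom}=5/12$. This is consistent with [2], whose converse assumes the even assignment. The gains over $L^*_{\rm Hom}$ in [7], [8], [12] use unequal storage, whereas here the storage is equal.

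**Corollary 2.** *With $\bar m=r/K$, every system satisfies*
$$L^*(\mathbf m)\le L^*_{\rm Hom}-\frac{\beta(1-\beta)}{Kt(t+1)}-\frac\gamma r\sum_k(m_k-\bar m)^2+O(m_K^2).$$

Both corollaries are proved in Appendix D.

Table I uses the two 12-node systems of [12]. Six nodes have load $\frac16$. The other six have load $\frac13$ in $\mathbf m_1$ and $\frac12$ in $\mathbf m_2$. We make all files compulsory for the weak nodes and split the functions evenly among the strong nodes. By symmetry and (5), a single layer then achieves $\Lambda$ exactly.

**Table I.** Achievable loads for $K=12$. The first three rows are from [12].

| Scheme | $\mathbf m_1$ | $\mathbf m_2$ |
|---|---|---|
| [7] | 0.357 | 0.185 |
| Computation-aware [12] | 0.371 | 0.255 |
| Shuffle-aware [12] | 0.315 | 0.175 |
| Water-filling | 0.222 | 0.125 |

### D. Discussion on the scope of the results

Theorem 3 is informative when $m_K$ is small in terms of $t$. We do not determine the exact optimum for $r>2$, nor for $r\le2$ outside the first two cases of Theorem 2. As in [12], the scheme may need many files. We minimize communication only, and leaving nodes out increases the Reduce work of the others.

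## Appendix A: Lower Bound

### A. A bound for every random order of the nodes

Fix a scheme. Let $\mathcal S$ be the set of nodes that map a uniformly random file, and let $s=|\mathcal S|$. Then $\Pr(k\in\mathcal S)=m_k$ and $\mathbb E s=r$.

**Lemma 2.** *Take any random order of $[K]$. Let $P(k|\mathcal T)$ be the probability that $k$ comes first among the nodes of $\mathcal T$, and suppose it is positive whenever $k\in\mathcal T$. Then $L\ge\mathbb E\,\Phi(\mathcal S)$, where*
$$\Phi(\mathcal S)=\sum_{k\notin\mathcal S}w_k\,\frac{P(k|\mathcal S\cup\{k\})}{1-\min_{j\in\mathcal S}P(j|\mathcal S\cup\{k\})}.\tag{7}$$

The uniform order gives the counting bound of [2]. Removing nodes along an order is also standard [4], [7], [15]. To allow nonuniform orders while retaining the senders' own terms, we divide each sender's entropy among the IVs by Edmonds' greedy rule [16].

*Proof.* Let $\mathcal V$ be the set of IVs not computed by the node that needs them. For $v\in\mathcal V$, let $d(v)$ be that node, let $\mathcal S_v$ be the set of nodes that compute $v$, and put $\mathcal T_v=\mathcal S_v\cup\{d(v)\}$.

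Measure entropy in units of $T$ bits. For $\mathcal F\subseteq\mathcal V$, let $\bar{\mathcal F}$ consist of all IVs outside $\mathcal F$, and define
$$h(\mathcal F)=H(X_1,\dots,X_K|\bar{\mathcal F}),\qquad h_j(\mathcal F)=H(X_j|\bar{\mathcal F}).$$
Then $h\le\sum_jh_j$ and $\sum_jh_j(\mathcal V)\le QNL$. Each $h_j$ is nondecreasing and vanishes at $\emptyset$. It is submodular, because $h_j(\mathcal F)=H(X_j,\bar{\mathcal F})-|\bar{\mathcal F}|$.

For every node $k$,
$$h(\mathcal F)\ge h_k(\mathcal F)+|\{v\in\mathcal F:d(v)=k\}|+h(\{v\in\mathcal F:k\notin\mathcal T_v\}).\tag{8}$$
To see this, split off $X_k$ by the chain rule and condition the remainder on all IVs of node $k$. The broadcasts then determine the IVs in $\mathcal F$ that node $k$ needs. These are independent of the conditioning, which gives the second term. Conditioning on them as well leaves the third.

Put $W_v=1/(1-\min_{j\in\mathcal S_v}P(j|\mathcal T_v))$. List $\mathcal V$ as $v_1,v_2,\dots$ with $W_v$ nonincreasing, and let
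$$\mathcal F_i=\{v_1,\dots,v_i\},\qquad \rho_{j,v_i}=h_j(\mathcal F_i)-h_j(\mathcal F_{i-1})\ge0.$$
Independence gives $\rho_{j,v}=0$ for $j\notin\mathcal S_v$. Submodularity gives $h_j(\mathcal F)\ge\sum_{v\in\mathcal F}\rho_{j,v}$ for every $\mathcal F$, with equality for each $\mathcal F_i$.

Starting from $\mathcal F_i$, apply (8) to all nodes in the random order. An IV $v$ is removed when the first node of $\mathcal T_v$ is reached. Taking expectations gives
$$\sum_{v\in\mathcal F_i}\Delta_v\ge0,\qquad\text{where}\quad \Delta_v=\sum_{j\in\mathcal S_v}\big(1-P(j|\mathcal T_v)\big)\rho_{j,v}-P(d(v)|\mathcal T_v).$$
This holds for every $i$, so summation by parts gives $\sum_vW_v\Delta_v\ge0$. Since $W_v(1-P(j|\mathcal T_v))\le1$ for $j\in\mathcal S_v$,
$$QNL\ge\sum_{j,v}\rho_{j,v}\ge\sum_vW_vP(d(v)|\mathcal T_v)=QN\,\mathbb E\,\Phi(\mathcal S).\qquad∎$$

We record two special cases. The uniform order gives
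$$L\ge\mathbb E\big[w(\mathcal S^c)/s\big].\tag{9}$$
Next, take a uniform order and move node $i$ to the front with probability tending to one. The ratio in (7) always equals one when $s=1$. In the limit,
$$L\ge\mathbb E\Big[\mathbf 1_{i\notin\mathcal S}\Big(w_i+\frac{w(\mathcal S^c)-w_i}s\Big)+\mathbf 1_{\mathcal S=\{i\}}\,w(\mathcal S^c)\Big].\tag{10}$$

### B. Minimization over function assignments

Let $p_k(x)=(m_k-\tau)x-cx^2$. By (1), its maximum on $[0,\frac{m_k}{r-1}]$ is $\psi_k=p_k(x_k)$. Put $\nu=\psi_o/m_o\ge0$. For an assignment $\mathbf w$, define
$$\lambda_k=\begin{cases}\big(\nu-\frac{w_k}{t+1}\big)^+,&\text{if }t=1\text{ or }(r-1)w_k\le m_k,\\ \nu+m_K,&\text{otherwise,}\end{cases}$$
$$g_k=p_k(w_k)+\lambda_k\big(m_k-(r-1)w_k\big),\qquad B(\mathbf w)=\gamma+\frac1t\Big(\beta\nu-\tau-\sum_kg_k\Big).$$

**Lemma 3.** *Every assignment satisfies $B(\mathbf w)\ge\Lambda(\mathbf m)$.*

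*Proof.* We first show that $g_k\le\max\{\psi_k,\nu m_k\}$. Let $u=2\nu$ if $t=1$, and $u=\min\{(t+1)\nu,\frac{m_k}{r-1}\}$ otherwise. When $t=1$, note that $p_k\le\psi_k$ on all of $[0,\infty)$, because $(m_k-\tau)^+/\beta\le m_k/\beta$.

On $[0,u]$, $g_k$ is a polynomial in $w_k$ of degree at most two, with quadratic coefficient
$$\frac{r-1}{t+1}-c=\frac{(1-\beta)(t-1)}{t+1}\ge0.$$
It is therefore bounded by its endpoint values, which are $\nu m_k$ and $p_k(u)\le\psi_k$.

For $w_k>u$ in the first case of $\lambda_k$, we have $g_k=p_k(w_k)\le\psi_k$. In the second case, the slope of $p_k$ is at most $m_K\le(r-1)\lambda_k$, so $g_k\le p_k(\frac{m_k}{r-1})\le\psi_k$.

Next, the ratio
$$\frac{\psi_k}{m_k}=\max_{0\le\sigma\le1/(r-1)}\big[m_k\sigma(1-c\sigma)-\tau\sigma\big]$$
is nondecreasing in $k$, since $c\sigma\le\frac12$. By the choice of $\nu$,
$$\max\{\psi_k,\nu m_k\}=\theta_k\psi_k+\nu z_k.$$
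Summing over $k$ gives $\sum_kg_k\le t(\gamma-\Lambda)-\tau+\beta\nu$. ∎

## Appendix B: Proof of Theorem 2

Here $t=1$, $\beta=r-1$, $c=\beta/2$ and $\gamma=1-\beta/2$.

### A. A family of bounds

Fix $\kappa$ with $0\le\kappa\le\min\{\frac12,1-w_{\max}\}$. Put
$$a_i=(w_i-\kappa)^+,\qquad \omega_i=\min\{w_i,\kappa\},\qquad q=\langle\mathbf a,\mathbf w\rangle.$$
Then $q\le(w_{\max}-\kappa)^+\le1-2\kappa$.

Combine (10) with weights $a_i$ and (9) with weight $1-\sum_ia_i$. The result has the form $L\ge\mathbb E[w(\mathcal S^c)-\Gamma(\mathcal S)]$, where $\Gamma=0$ for $s=1$. For $s\ge2$,
$$\Gamma(\mathcal S)=\frac{s-1}s\Big[w(\mathcal S^c)-\sum_{i\notin\mathcal S}a_iw_i\Big]+\frac{a(\mathcal S)w(\mathcal S^c)}s\le\frac{s-1}s\big[1-q-\omega(\mathcal S)\big].$$
The inequality uses $\frac1s\le\frac{s-1}s$ and $\sum_{i\in\mathcal S}a_iw_i\le a(\mathcal S)w(\mathcal S)$.

We claim that, for all $s\ge1$,
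$$\Gamma(\mathcal S)\le\frac{s-1}2(1-q-2\kappa)+\frac12\sum_{k\in\mathcal S}(\kappa-w_k)^+.\tag{11}$$
This is clear for $s=1$. For $s\ge2$, the right side exceeds the preceding bound by
$$\frac{s-2}{2s}\big[(s-1)(1-q)-s\kappa+\omega(\mathcal S)\big]\ge0.$$

Take expectations in (11) and substitute $q=\|\mathbf w\|^2-\kappa+\sum_kw_k(\kappa-w_k)^+$. We obtain
$$L\ge\gamma-\langle\mathbf w,\mathbf m\rangle+c\|\mathbf w\|^2-\tfrac12J(\kappa),\qquad J(\kappa)=\sum_k(\kappa-w_k)^+(m_k-\beta w_k)-\beta\kappa.\tag{12}$$
At $\kappa=2\nu$, the right side equals $B(\mathbf w)$.

### B. The three cases

*Part 1.* We have $\sum_k(m_k-\tau_0)^+=\beta$. Since $\xi\ge\beta$, node $o$ is LowCL. Hence $\tau=\tau_0$, $w_k^*=x_k=(m_k-l_k)/\beta$, $\nu=0$ and $\langle\mathbf w^*,\mathbf z\rangle=0$.

Theorem 1 achieves $\Lambda$, and (2) reduces to the stated formula. Conversely, $p_k(w_k)\le\psi_k-c(w_k-x_k)^2$ for all $w_k\ge0$. Thus (12) with $\kappa=0$ gives
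$$L\ge\Lambda+c\|\mathbf w-\mathbf w^*\|^2,$$
which proves optimality and uniqueness.

*Part 3.* The hypothesis gives $\theta_{K-1}=\theta_K=1$, so $x_o\le\frac12$. Since $\beta x_o\le m_o$,
$$2\nu=\beta x_o^2/m_o\le x_o\le\tfrac12,\qquad 2\beta\nu\le m_o\le1-m_K.$$
If $2\nu\le1-w_{\max}$, then (12) gives $L\ge B(\mathbf w)$ directly.

Otherwise, let $w_i=w_{\max}$ and apply (12) with $\kappa'=1-w_i<2\nu$. All other weights are at most $\kappa'$, while $w_i>2\nu$. So the slope of $J$ on $[\kappa',2\nu]$ is
$$\sum_{k\ne i}(m_k-\beta w_k)-\beta=1-m_i-\beta\kappa'\ge0.$$
Thus $J(\kappa')\le J(2\nu)$, and again $L\ge B(\mathbf w)$. Lemma 3 and Theorem 1 finish this part.

*Part 2.* The nodes after $j$ have total load one, so there are at least two of them and part 3 applies. Every $\theta_k$ is $0$ or $1$, so $\langle\mathbf w^*,\mathbf z\rangle=0$ and Theorem 1 achieves $\Lambda$. ∎

## Appendix C: Proof of Theorem 3

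Write $\varepsilon=m_K$. Both $L^*$ and $|\Lambda|$ are at most one, so by enlarging $C_t$ we may assume that $\varepsilon$ is small in terms of $t$. Theorem 2 then covers $t=1$, and Theorem 1 gives the upper bound for $t\ge2$.

Since $\Lambda\le\gamma$, by Lemma 3 it remains to prove that, for $t\ge2$, every scheme with $L\le\gamma$ satisfies
$$L\ge B(\mathbf w)-O(\varepsilon^2).\tag{13}$$

### A. All shares are small

Let $\ell(s)=\frac{2t+1-s}{t(t+1)}$, so that $\ell(r)=\gamma$. For integers $s\ge1$,
$$\frac1s-\ell(s)=\frac{(s-t)(s-t-1)}{st(t+1)}.\tag{14}$$
This vanishes for $s\in\{t,t+1\}$ and is at least $\frac{2s}{t(t+1)(t+2)^2}$ otherwise. In particular, $\mathbb E[1/s]\ge\gamma$.

Using $m_i\le\varepsilon$ and $\mathbb E\,w(\mathcal S)\le\varepsilon$ in (10), we get
$$L\ge w_i(1-\varepsilon)+(1-w_i)(\gamma-\varepsilon)-\varepsilon=\gamma+w_i(1-\gamma)-2\varepsilon.$$
As $L\le\gamma\le\frac12$, every $w_i$ is at most $4\varepsilon$.

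### B. Choice of the random order

Put
$$\lambda^{(t)}_k=\lambda_k,\qquad \lambda_k^{(t+1)}=\frac{t+1}t\Big(\lambda_k-\nu+\frac{w_k}{t+1}\Big).$$
These numbers are nonnegative. They are $O(\varepsilon)$, because $\nu\le m_o/(r-1)\le\varepsilon$.

The functions $1,u^t,u^{t+1}$ are linearly independent on $[0,1]$. Hence there are polynomials $\chi_t,\chi_{t+1}$, depending only on $t$, such that
$$\int_0^1\chi_s=0,\qquad\int_0^1\chi_s(u)u^{s'}du=\frac{s^2}{(s+1)^2}\mathbf 1_{s=s'}\qquad(s,s'\in\{t,t+1\}).$$
Give node $k$ an independent score in $[0,1]$ with density
$$f_k=1+\lambda_k^{(t)}\chi_t+\lambda_k^{(t+1)}\chi_{t+1}.$$
This lies in $[1-\delta,1+\delta]$ with $\delta=O(\varepsilon)<1$. Order the nodes by decreasing score. With $F_j$ the distribution function of $f_j$,
$$P(k|\mathcal T)=\int_0^1f_k\prod_{j\in\mathcal T\setminus\{k\}}F_j.$$

### C. Evaluation of the bound

First let $s\in\{t,t+1\}$, $|\mathcal T|=s+1$ and $b_j=\frac{s^2}{(s+1)^2}\lambda_j^{(s)}$. Integration by parts gives $\int_0^1(F_j(u)-u)u^{s-1}du=-b_j/s$. Expanding the product to first order,
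$$P(k|\mathcal T)=\frac1{s+1}+b_k-\frac{b(\mathcal T\setminus\{k\})}s+O(\varepsilon^2).$$
Since all $b_j\ge0$, the denominator in (7) is at most $\frac s{s+1}+\frac{b(\mathcal T)}s+O(\varepsilon^2)$. The ratio in (7) is therefore at least
$$\frac1s\Big[1+(s-1)\lambda_k^{(s)}-\lambda^{(s)}(\mathcal S)\Big]-O(\varepsilon^2).$$
Multiply by $w_k$, sum over $k\notin\mathcal S$, and use $w(\mathcal S)=O(\varepsilon)$:
$$\Phi(\mathcal S)\ge\frac1s\Big[1+(s-1)\langle\boldsymbol\lambda^{(s)},\mathbf w\rangle-w(\mathcal S)-\lambda^{(s)}(\mathcal S)\Big]-O(\varepsilon^2).$$
For both values of $s$, substituting $\boldsymbol\lambda^{(s)}$ turns this into
$$t\Phi(\mathcal S)\ge t\ell(s)+A(s)-w(\mathcal S)-\lambda(\mathcal S)-O(\varepsilon^2),\tag{15}$$
where $A$ is the affine function
$$A(s)=(s-1)\langle\boldsymbol\lambda,\mathbf w\rangle+(s-t)\Big(\nu+\frac t{t+1}\|\mathbf w\|^2\Big).$$

Now let $s\notin\{t,t+1\}$. From $F_j(u)\ge(1-(1+\delta)(1-u))^+$, every $k\in\mathcal T$ satisfies
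$$P(k|\mathcal T)\ge\frac{1-\delta}{(1+\delta)(s+1)}.$$
Together with $w(\mathcal S)\le4\varepsilon s$, this gives $\Phi(\mathcal S)\ge\frac1s-O(\varepsilon)$, uniformly in $s$. Also $A(s)=O(\varepsilon s)$. For small $\varepsilon$, the gap in (14) absorbs these terms, so (15) holds for every $s$.

Taking expectations in (15) and applying Lemma 2,
$$tL\ge t\gamma+(r-1)\langle\boldsymbol\lambda,\mathbf w\rangle+\beta\nu+c\|\mathbf w\|^2-\langle\mathbf w+\boldsymbol\lambda,\mathbf m\rangle-O(\varepsilon^2).$$
The right side is $tB(\mathbf w)-O(\varepsilon^2)$, which proves (13). ∎

## Appendix D: Proofs of Corollaries 1 and 2

We use the identities $\gamma=\frac1t-\frac c{t^2}$ and $\gamma r=1+\frac{\beta(1-\beta)}{t(t+1)}$.

### A. Corollary 1

*Part 1.* All $x_k$ are equal and $\sum_k\theta_k=t/m$. So $x_k=m/t$ and $\Lambda=(1-m)\gamma$. Apply Theorem 3, and part 2 of Theorem 2 when $m=1/n$.

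*Part 2.* Give node 1 no function and split the functions evenly among the others. Use layers with $s=t$ and $s=t+1$, of sizes $1-\beta$ and $\beta$. Make a fraction $m$ of the files compulsory for node 1, with $\min\{m,\beta\}$ taken from the second layer. Divide the rest of each layer evenly among the other nodes.

By symmetry, each node maps $mN$ files. By (5), the load is
$$\gamma-\frac{1-E}{K-1},\qquad E=\frac mt-\frac{\min\{m,\beta\}}{t(t+1)}.$$
It is below $\gamma-1/K$ exactly when $E<1/K$, that is, when $\beta(t+1)/K<\min\{m,\beta\}$. This holds because $\beta<1$ and $t+1<K$.

*Part 3.* Put $x=m/t$. Since $x<m/(r-1)$, we have
$$p_k(w)=cx^2-c(w-x)^2,\qquad \psi_k=\nu m=cx^2,\qquad (t+1)\nu=\beta x.$$
For $w_k\ge\beta x$, it follows that $cx^2-g_k\ge c(w_k-x)^2$. For $w_k\le\beta x$, the convexity shown in Lemma 3 gives
$$cx^2-g_k\ge\frac{w_k}{\beta x}\,c(1-\beta)^2x^2\ge c(1-\beta)^2w_k^2.$$

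Let $d_k=\min\{w_k,|w_k-x|\}$. Then $t(B(\mathbf w)-\Lambda)\ge c(1-\beta)^2\sum_kd_k^2$. For large $K$, the schemes in question have $L<\gamma$. So (13), or Appendix B when $t=1$, gives $\sum_kd_k^2=o(1/K)$.

By Cauchy–Schwarz, $\sum_kd_k=o(1)$. Hence $(1+o(1))/x=(t/r+o(1))K$ nodes have weight closer to $x$ than to $0$, and the remaining nodes have total weight $o(1)$. ∎

### B. Corollary 2

Since $m_k/t\le m_k/(r-1)$,
$$t(\gamma-\Lambda)=\tau+\sum_k\theta_k\psi_k\ge\tau+\sum_k\theta_kp_k(m_k/t)=\gamma\sum_k\theta_km_k^2.$$
The factors $\theta_k$ remove weight only from the smallest loads, so
$$\frac1t\sum_k\theta_km_k^2\ge\frac1r\sum_km_k^2=\bar m+\frac1r\sum_k(m_k-\bar m)^2.$$
Theorem 3 completes the proof. ∎
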